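# A Short Proof of the Myhill-Nerode Theorem for Ordered DAG Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-preserving DAG grammars (OPDGs) are hyperedge replacement grammars designed for efficient parsing. Björklund, Björklund and Ericson stated a Myhill-Nerode theorem for them and derived a MAT learner from it. We give short proofs based on one fact: a derivable subgraph is determined by its edges. Read literally, the published theorem is false, and the grammar it constructs need not be an OPDG. We prove all of its clauses for *associative* grammars, a class that contains both the normal-form OPDGs and that grammar. We also determine exactly which languages are generated under the literal definition.

## 1 Introduction

A Myhill-Nerode theorem describes a class of languages by how their fragments behave in context, and gives each language a canonical representation. For graphs, the obstacle is that an object can be cut into fragments in many ways, and a grammar need not respect a given cut.

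Order-preserving DAG grammars were introduced by Björklund, Drewes and Ericson [4] to model semantic graphs in natural language processing. Björklund, Björklund and Ericson [2, Theorem 13] state that a language is generated by an OPDG if and only if its Nerode congruence has finite index. They add that the language then has a unique minimal unambiguous grammar, with one nonterminal for each live class. Their proof introduces a concatenation algebra with detailed order conditions, shows that it matches the grammars, and builds the minimal grammar from an abstract observation table.

The statement needs a repair. An OPDG may put nonterminals in parallel only through *clone rules* $A\to A\parallel A$, whereas the construction in [2] produces rules $A\to B\parallel C$. If these rules are forbidden, the "if" direction fails. If they are allowed freely, the "only if" direction fails. We allow them subject to an associative law, which both clone rules and the constructed grammar satisfy. We also lift a degree bound that [2] places on contexts, and take minimality among grammars in normal form. Example 11 shows why each adjustment is needed, and Theorem 12 treats grammars with clone rules only.

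Our proof uses neither the concatenation algebra nor observation tables. The right-hand sides of the rules serve as operations, and all we need to know about their node order is that it does not depend on the marking. Three short lemmas then show that a grammar respects every relevant cut. In [2] this step is attributed to context-freeness, which does not suffice on its own. The rest is the classical argument for trees and algebras [6,12,13].

That the order of a subgraph can be recovered from its shape is the idea behind the parser in [4]. The authors of [2] later recast OPDGs as regular tree grammars modulo an equivalence theory [3], a viewpoint close to ours. We have not compared our proofs with the text of [3], and our corrections concern [2] only. It is well known that unrestricted parallel rules lead outside the recognisable languages. Bozga, Iosif and Zuleger [5] prevent this by a different restriction.

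Finally, we obtain a learner in Angluin's model of a minimally adequate teacher (MAT) [1]. Like that of [2], it uses contradiction backtracking [8,14]. It also tests its hypotheses for associativity, an idea taken from van Heerdt et al. [10]; see also [11].

## 2 Preliminaries

*Graphs.* Fix a finite ranked alphabet $\Sigma$. A *graph* has finitely many nodes and a finite, nonempty set of edges. Each edge has a source node and a repetition-free sequence of target nodes. It is either labelled by a symbol whose rank is its number of targets, or it is unlabelled and called a *hole*. Paths lead from sources to targets, and a *leaf* is a node without outgoing edges.

All graphs are acyclic and have exactly one node, the *root*, that is not a target. The edges leaving it are the *root edges*. A graph $g$ also carries a repetition-free sequence $\mathit{ext}(g)$ of leaves, its *external nodes*, whose length is the *rank* of $g$. We identify isomorphic graphs, except when comparing subgraphs of a fixed graph.

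*Contexts.* To *fill* a hole with a graph $g$ of matching rank, delete the hole, add a copy of $g$, and merge its root with the hole's source and $\mathit{ext}(g)$ with the hole's targets, in order. A hole is *anchored* if each of its targets is a leaf that is external or is a target of another edge.

A *context* is a graph $c$ with exactly one hole, which is anchored. Filling it with $g$ gives $c[\![g]\!]$. The *trivial context* $\square$ of a given rank is a lone hole whose target sequence is its external sequence.

In [2], the hole is deleted and its nodes are marked, and anchoring corresponds to the remainder having a single root. Holes with non-leaf targets can be ignored, since filling them never yields a graph that an OPDG generates. Our contexts are more general in two respects. They may have external nodes, so that languages of any rank are covered. Moreover, any number of other edges may leave the source of the hole, where [2] allows at most one.

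**Observation 1.** *If all holes of $x$ and $y$ are anchored, then so are all holes of a graph obtained by filling a hole of $x$ with $y$. In particular, contexts compose.*

*Proof.* Leaves remain leaves. A target of the filled hole becomes a target of an edge of $y$. An external node of $y$ becomes external or a target of a remaining edge of $x$. ∎

## 3 Well-ordered DAGs

We first describe the grammars, and then show that the graphs they generate decompose in essentially one way.

### 3.1 Order-preserving DAG grammars

Our operations are the normal-form right-hand sides of [2,4], with the nonterminal labels erased.

**Definition 2 (Operation).** An *operation* is a graph $f$ of one of two kinds.

- A *parallel* operation consists of two holes, both with the root as source and $\mathit{ext}(f)$ as target sequence.
- A *terminal* operation has a single root edge $e$, labelled in $\Sigma$. Its other edges are $n\ge0$ anchored holes, whose sources are distinct targets of $e$ and which are numbered in the order of these targets. The leaves are totally ordered by $\prec_f$, and $\mathit{ext}(f)$ is increasing.

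Here, if some hole has both $u$ and $v$ as targets, $u\prec_f v$ means that $u$ precedes $v$ in every such hole. Otherwise it means that the first target of $e$ from which $u$ is reachable precedes the first from which $v$ is reachable. Note that $\prec_f$ does not depend on $\mathit{ext}(f)$.

Filling the holes of $f$ with *arguments* $g_1,\dots,g_n$ gives $f(g_1,\dots,g_n)$. For parallel $f$ we write $g_1\parallel g_2$; this operation is associative and commutative. A *term* is a rank-respecting expression built from operations, and $\mathcal H$ is the set of values of terms.

**Definition 3 (Grammar).** A *grammar* $G=(N,I,P)$ has a finite ranked set $N$ of nonterminals, a set $I\subseteq N$ of initial nonterminals, and a finite set $P$ of rank-respecting rules $A\to f(A_1,\dots,A_n)$, where $f$ is an operation. The right-hand sides $B\parallel C$ and $C\parallel B$ are the same.

Inductively, $A$ *generates* $f(g_1,\dots,g_n)$ if there is such a rule and each $A_i$ generates $g_i$. We write $\mathit{NT}(g)$ for the set of nonterminals that generate $g$, and let $\mathcal L(G)=\{g\mid \mathit{NT}(g)\cap I\ne\emptyset\}$. The grammar is *unambiguous* if $|\mathit{NT}(g)|\le1$ for all $g$. It is an *OPDG* if all its parallel rules are clone rules $A\to A\parallel A$.

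This is the usual semantics of hyperedge replacement [9]. Our OPDGs are those in normal form. No languages are lost, since every OPDG in the wider sense of [4] has a language-equivalent one in normal form [4].

The set $\mathcal H$ consists of exactly the graphs that OPDGs can generate. Indeed, a term gives an OPDG for a language containing its value: take one nonterminal for each rank, and one rule for each operation, that occurs in it.

**Definition 4 (Associative grammar).** A grammar is *associative* if the following commutative product on subsets of $N$ is associative:
$$U\cdot V=\{A\mid (A\to B\parallel C)\in P\text{ for some }B\in U,\ C\in V\}.$$

The product distributes over unions, so it suffices to check singletons. Every OPDG is associative, since there $U\cdot V=U\cap V\cap K$, where $K$ is the set of nonterminals that have a clone rule.

### 3.2 DAG decomposition

If $h=c[\![g]\!]$ with $g\in\mathcal H$, we call the inserted copy of $g$, with its own root and external sequence, a *part* of $h$. The context $c$ is recovered by collapsing the part to a hole. By Observation 1, arguments from $\mathcal H$ are parts of the result of an operation, and a part of a part is a part.

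Let $g$ be a part of $h$. The hole it fills is anchored, and edges outside $g$ touch only its root and its external nodes. This gives three facts.

1. The edges of $g$ are those reachable in $h$ from the root edges of $g$.
2. A non-root node of $g$ is external in $g$ if and only if it is external in $h$ or is a target of an edge outside $g$.
3. If $g=f(g_1,\dots,g_n)$ with $f$ terminal, then the roots of $g_1,\dots,g_n$ are the non-leaf targets of the root edge of $g$, in order. Every edge of $h$ that leaves the root of $g_i$ belongs to $g_i$.

Call $g\in\mathcal H$ *prime* if it has one root edge, that is, if it results from a terminal operation. Every $g\in\mathcal H$ can be written as $p_1\parallel\dots\parallel p_m$ with one prime *factor* for each root edge. Each factor has the external sequence $\mathit{ext}(g)$.

**Lemma 5.** *Two parts of a graph $h$ that have the same edges are equal. Moreover, the factors of a graph in $\mathcal H$ are unique up to order, and a prime is $f(g_1,\dots,g_n)$ for only one choice of $f$ and $g_1,\dots,g_n\in\mathcal H$.*

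*Proof.* We use induction on the number of edges. Parts $g,g'$ with the same edges have the same nodes and root. By Fact 2 they have the same set of external nodes, so only the order of these is in question.

Suppose there are several root edges. Factorise $g$ and $g'$, choose a root edge, and let $p$ and $p'$ be the factors containing it. They have the same edges by Fact 1, so $p=p'$ by induction. Hence $\mathit{ext}(g)=\mathit{ext}(p)=\mathit{ext}(p')=\mathit{ext}(g')$.

Otherwise, write $g=f(g_1,\dots,g_n)$ and $g'=f'(g'_1,\dots,g'_{n'})$ with $f,f'$ terminal. By Facts 3 and 1, $n=n'$ and $g_i$ has the same edges as $g'_i$, so $g_i=g_i'$ by induction. Collapsing these parts shows that $f$ and $f'$ differ at most in the order of their external nodes. Both list them increasingly under the same order ${\prec_f}={\prec_{f'}}$. Hence $f=f'$ and $g=g'$.

Applied with $g=g'=h$, the two cases give the two uniqueness claims. ∎

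**Lemma 6.** *Every part $g$ of a graph $h\in\mathcal H$ is produced by a subterm of some term for $h$.*

*Proof.* Take a term for $h$. Start at a terminal operation that contributes a root edge of $g$, and move upwards as long as the parent operation is parallel. The subterm reached is the whole term or an argument of a terminal operation. In either case (using Fact 3 in the second), it produces all edges of $h$ that leave the root of $g$.

Reorder and rebracket its factors so that those whose root edges lie in $g$ form a subterm. By Fact 1, this subterm produces a part with the same edges as $g$. By Lemma 5, that part is $g$. ∎

**Lemma 7.** *In an associative grammar, for every operation $f$ and all $g_1,\dots,g_n\in\mathcal H$ of matching ranks,*
$$\mathit{NT}(f(g_1,\dots,g_n))=\{A\mid (A\to f(A_1,\dots,A_n))\in P\text{ for some }A_i\in\mathit{NT}(g_i)\}.$$

*Proof.* For terminal $f$, this follows from the uniqueness in Lemma 5. For parallel $f$, it suffices to show that a graph $g$ with factors $p_1,\dots,p_m$ satisfies
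$$\mathit{NT}(g)=\mathit{NT}(p_1)\cdots\mathit{NT}(p_m).$$
This is trivial for $m=1$. For $m\ge2$, the set $\mathit{NT}(g)$ is the union of $\mathit{NT}(g')\cdot\mathit{NT}(g'')$ over all decompositions $g=g'\parallel g''$ in $\mathcal H$. By Lemma 5, each decomposition divides $p_1,\dots,p_m$ into two nonempty groups. By induction, associativity and commutativity, every set in the union equals the displayed product. ∎

## 4 A Myhill-Nerode theorem

Let $L\subseteq\mathcal H$ be any language.

**Definition 8 (Nerode congruence).** For $g\in\mathcal H$, let $L/g$ be the set of contexts $c$ such that $c[\![g]\!]$ is defined and lies in $L$. We write $g\equiv_L g'$ if $L/g=L/g'$, and $[g]$ for the class of $g$. The graph $g$ and its class are *live* if $L/g\neq\emptyset$.

If $g$ is live and $L/g\subseteq L/g'$, then $g$ and $g'$ have the same rank. The trivial contexts show that $L$ is a union of live classes.

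**Observation 9.** *Let $f(g_1,\dots,g_n)$ be live. Then every $g_i$ is live. If $L/g_i\subseteq L/g_i'$ for all $i$, then $L/f(g_1,\dots,g_n)\subseteq L/f(g'_1,\dots,g'_n)$.*

*Proof.* A context $c$ lies in $L/f(g_1,\dots,g_n)$ exactly when the context $c[\![f(g_1,\dots,\square,\dots,g_n)]\!]$, with the hole in position $i$, lies in $L/g_i$. This gives the first claim, and the second follows by replacing one argument at a time. ∎

**Theorem 10 (Myhill-Nerode theorem).** *The language $L$ is generated by an associative grammar if and only if $\equiv_L$ has finite index. In that case, it is generated by an unambiguous associative grammar $G_L$ with one nonterminal for each live class. Every unambiguous associative grammar for $L$ has at least as many nonterminals and rules as $G_L$. If it has equally many nonterminals, then it is $G_L$ up to renaming.*

*Proof.* *Only if.* Let $G=(N,I,P)$ be an associative grammar for $L$. We claim that live graphs $g$ have $\mathit{NT}(g)\neq\emptyset$, and that
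$$\mathit{NT}(g)\subseteq\mathit{NT}(g')\quad\text{implies}\quad L/g\subseteq L/g'. \tag{$*$}$$
Let $c[\![g]\!]\in L$. By Lemma 6, filling $c$ amounts to applying a fixed sequence of operations whose other arguments lie in $\mathcal H$. Applying Lemma 7 along this sequence shows that $\mathit{NT}(g)\neq\emptyset$, since $\mathit{NT}(c[\![g]\!])\neq\emptyset$. If $\mathit{NT}(g)\subseteq\mathit{NT}(g')$, then $g'$ therefore has the rank of $g$, and the same lemma gives $\mathit{NT}(c[\![g]\!])\subseteq\mathit{NT}(c[\![g']\!])$. Hence $c[\![g']\!]\in L$, proving the claim. Thus $\mathit{NT}(g)$ determines $[g]$, and the index is at most $2^{|N|}$.

*If.* The nonterminals of $G_L$ are the live classes, and the initial ones are those contained in $L$. The rules are
$$[f(g_1,\dots,g_n)]\to f([g_1],\dots,[g_n])\qquad\text{for all live } f(g_1,\dots,g_n).$$
There are finitely many rules, because $\Sigma$ is finite and the live classes have bounded rank, so the operations involved have bounded size.

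Each class generates exactly its members. Both inclusions follow from Observation 9, one by induction on derivations and the other by induction on terms. Hence $G_L$ is unambiguous and generates $L$. It is also associative: both bracketings of $\{[g]\}\cdot\{[g']\}\cdot\{[g'']\}$ give $\{[g\parallel g'\parallel g'']\}$ if that graph is defined and live, and $\emptyset$ otherwise.

*Minimality.* Let $G=(N,I,P)$ be an unambiguous associative grammar for $L$. Every live $g$ is generated by exactly one nonterminal $A_g$. By $(*)$, setting $\pi(A_g)=[g]$ defines a partial map from $N$ onto the live classes. For each live $g=f(g_1,\dots,g_n)$, Lemma 7 shows that $G$ has the rule
$$A_g\to f(A_{g_1},\dots,A_{g_n}). \tag{$**$}$$
The images of these rules under $\pi$ are precisely the rules of $G_L$. This proves both inequalities.

*Uniqueness.* If the numbers of nonterminals agree, then $\pi$ is a bijection defined on all of $N$. Any rule of $G$ can then be written $A_x\to f(A_{g_1},\dots,A_{g_n})$ with $x,g_1,\dots,g_n$ live. The graph $g=f(g_1,\dots,g_n)$ has $\mathit{NT}(g)=\{A_x\}$, so $g\equiv_L x$ by $(*)$, and the rule is of the form $(**)$. Finally, $A_g\in I$ if and only if $g\in L$. Thus $\pi$ renames $G$ into $G_L$. ∎

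We now justify the departures from the wording of [2].

**Example 11.** Let $a,b,d$ be single edges with distinct labels of rank 0. Powers and $^+$ refer to $\parallel$.

(a) *Clone rules are too weak.* The language $\{a^2\}$ has finite index. An OPDG that generates $a^2$ must begin with a clone rule, so it also generates $a^4$.

(b) *They are too weak even for OPDG languages.* The language $\{a,b\}^+\cup\{a,d\}^+$ has an OPDG with two initial nonterminals. In any OPDG for it, the initial nonterminals generating $a\parallel b$ and $a\parallel d$ have clone rules and both generate $a$. If the grammar were unambiguous, they would coincide and generate $b\parallel d$.

(c) *Arbitrary parallel rules are too strong.* Take the rules $A\to a$ and $B\to b$. Adding $S\to A\parallel B$ and $S\to S\parallel S$ gives $\{a^n\parallel b^n\mid n\geq1\}$, which has infinite index. Minimality fails too: $\{a^4\}$ has four live classes, but is generated unambiguously by $S\to T\parallel T$, $T\to A\parallel A$ and $A\to a$.

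(d) *The degree bound on contexts must go.* Under that bound, only $\square$ and $\square\parallel a$ matter for a language $L\subseteq\{a\}^+$. All such languages would have finite index, and there are uncountably many.

(e) *Minimality needs the normal form.* Let $L$ consist of one path with two edges. It has two live classes, but a single unrestricted rule generates it.

Items (a) and (b) refute the literal statement under either definition of contexts. The next theorem says what holds for clone rules alone. Its construction follows that of residual automata [7].

**Theorem 12.** *The language $L$ is generated by an OPDG if and only if $\equiv_L$ has finite index and, whenever $x=g\parallel g'$ with $g,g'\in\mathcal H$,*
$$L/x\subseteq L/g\qquad\text{and}\qquad L/x\subseteq L/(x\parallel x).$$
*If $L$ has an unambiguous OPDG, then $G_L$ is an OPDG, and hence the unique minimal unambiguous one.*

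*Proof.* An OPDG is associative, so its language has finite index. By Lemma 7, $\mathit{NT}(x)=\mathit{NT}(g)\cap\mathit{NT}(g')\cap K=\mathit{NT}(x\parallel x)$, and $(*)$ gives the inclusions.

Conversely, take the nonterminals and initial nonterminals of $G_L$. For terminal $f$, include the rule $[x]\to f([g_1],\dots,[g_n])$ whenever $L/x\subseteq L/f(g_1,\dots,g_n)$. Give $[x]$ a clone rule whenever $L/x\subseteq L/(x\parallel x)$. By Observation 9 and induction, $[x]$ generates only graphs $y$ with $L/x\subseteq L/y$. Hence the generated language is contained in $L$.

For the other inclusion, we show by induction on size that $[x]$ generates $x$ for every live $x$. Each factor $p$ of $x$ has $L/x\subseteq L/p$. So $[x]$ generates $p$, by the induction hypothesis for the arguments of $p$. If there are several factors, then $[x]$ has a clone rule with which to combine them.

The last claim holds because $\pi$ maps clone rules to clone rules. ∎

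If no graph in $L$ has a node with two outgoing edges, then $G_L$ has no parallel rules and is an OPDG. For ordered ranked trees, Theorem 10 is the classical one [12].

## 5 MAT learnability

Suppose that $\equiv_L$ has finite index, and write $G_L=(N_L,I_L,P_L)$. The teacher answers membership queries for $L$. Given an associative grammar $H$, it either confirms that $\mathcal L(H)=L$ or returns a graph in the symmetric difference.

The learner keeps a list $R$ of graphs and a set $C$ of contexts, both initially empty. A *transition* is an expression $p=f(r_1,\dots,r_n)$ with $r_i\in R$, where $r\parallel r'$ and $r'\parallel r$ count as the same. Each transition has a *guess* $\delta(p)\in R\cup\{\bot\}$. The default guess is $\bot$, and only other guesses are stored. We set $L/\bot=\emptyset$ and let expressions stand for their values. A context *separates* $x$ from $y$ if it lies in exactly one of $L/x$ and $L/y$.

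There is one kind of update. Given a context separating $p$ from $\delta(p)$, the learner *refutes* $p$. It adds the context to $C$ and advances $\delta(p)$ to the next member of $R$ with the rank of $p$, or to the first such member if $\delta(p)=\bot$. If there is none, it appends the value of $p$ to $R$ and makes that the guess.

Let $t$ be a term, possibly with members of $R$ as leaves. We compute $\delta^*(t)$ by replacing transitions with their guesses from the bottom up, stopping with $\bot$ as soon as a guess is $\bot$.

**Lemma 13.** *Given a context $c$ that separates $t$ from $\delta^*(t)$, the learner can refute a transition using $O(|t|)$ membership queries.*

*Proof.* The context $c$ separates two consecutive stages in the computation of $\delta^*(t)$, and membership queries locate them. The first is $c'[\![p]\!]$ for a context $c'$ and a transition $p$. The second is $c'[\![\delta(p)]\!]$, or $\bot$ if $\delta(p)=\bot$. In both cases, $c[\![c']\!]$ separates $p$ from $\delta(p)$. ∎

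**Algorithm 1.** Repeat the following round.

1. Look for $r,r',r''\in R$ of equal rank such that $\delta^*$ gives different results on $(r\parallel r')\parallel r''$ and $r\parallel(r'\parallel r'')$. If they exist, choose $c\in C$ separating the two results. Let $t$ be whichever of the two terms $c$ separates from its result.
2. If they do not exist, form the grammar $H$ with nonterminals $R$, initial nonterminals $R\cap L$, and rules $\delta(p)\to p$ for $\delta(p)\neq\bot$. Return $H$ if the teacher accepts it. Otherwise, let $t$ be a term for the counterexample and let $c=\square$.
3. Refute a transition by applying Lemma 13 to $c$ and $t$.

For the running time, members of $R$ are stored as operations with pointers to earlier members, and membership queries are posed in this shared form. Written out in full, the queried graphs may be exponentially larger.

**Theorem 14.** *Algorithm 1 returns $G_L$ after at most $|N_L||P_L|$ refutations. It runs in time polynomial in the size of $G_L$ and the total size of the counterexamples.*

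*Proof.* The set $C$ separates each transition from all its former guesses. It therefore separates each member of $R$ from $\bot$ and from all earlier members of the same rank. So $R$ consists of pairwise inequivalent live graphs, and $|R|\le|N_L|$. Refuted transitions are live and correspond to distinct rules of $G_L$. Each is refuted at most $|N_L|$ times, which gives the bound.

Every round that does not return yields a refutation. In Step 1, the context $c$ exists by the previous paragraph, and $t$ exists because the two terms have the same value. In Step 2, $H$ is associative because Step 1 found no violation. Lemma 7 and induction then give $\mathit{NT}(t)=\{\delta^*(t)\}\setminus\{\bot\}$ in $H$, for every term $t$ built from operations alone. Hence $H$ is unambiguous, and $t\in\mathcal L(H)$ if and only if $\delta^*(t)\in L$. For a counterexample, $\square$ thus separates $t$ from $\delta^*(t)$.

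The algorithm therefore stops with an unambiguous associative grammar for $L$ that has at most $|N_L|$ nonterminals. By Theorem 10, this grammar is $G_L$.

A term for a counterexample is found in polynomial time by the recursion in Lemma 5. Facts 1 and 3 give the edges of the factors or arguments, Fact 2 gives their external nodes, and $\prec_f$ orders these as the recursion returns. Step 1 examines at most $|N_L|^3$ triples. Each new context extends an earlier or trivial one by a piece of the current term $t$, so all stored objects have polynomial size. Every round thus takes polynomial time. ∎
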